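# Context-Free Languages That Are Easier Than Their Nonterminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributional learning decides the denotation of each nonterminal by reducing it to the target language. We ask how much harder than a context-free language these denotations may have to be, when the grammar and the denotations can be chosen freely. The gap can be maximal: there is a context-free language, in uniform $\mathsf{AC}^0$ and decidable in linear time, such that every grammar for it has a nonterminal whose denotation in every sound pre-fixed point is $\mathsf{LOGCFL}$-hard. Hence operations that preserve a standard complexity class can cover all context-free languages only if that class already contains them all. The hardness persists when parallel multiple context-free grammars of any dimension are allowed as hypotheses. A gap between $\mathsf{AC}^0$ and $\mathsf{NC}^1$ occurs even for an unambiguous linear language.

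**Keywords:** distributional learning; membership queries; sound pre-fixed points; circuit complexity; multiple context-free grammars

## 1. Introduction

In the dual version of distributional learning (Clark and Yoshinaka, 2016), the learner attaches a set $X_B$ of strings to each nonterminal $B$, and decides membership in $X_B$ by asking queries about the target language $L$. It keeps a production $B_0 \to w_0B_1w_1\dots B_nw_n$ as long as it has seen no violation of

$$X_{B_0} \supseteq w_0\,X_{B_1}\,w_1\dots X_{B_n}\,w_n. \tag{1}$$

A successful learner ends up with a grammar for $L$ and with sets that satisfy all these inclusions, the start symbol denoting $L$. Such a family of sets is called a *sound pre-fixed point* (SPP). The reach of the method is therefore limited by which sets the learner can reduce to $L$.

The permitted reductions have been widened several times (see Kanazawa, 2023, for a survey). Starting from the quotients $u\backslash L/v=\{\,x \mid uxv\in L\,\}$, Kanazawa and Yoshinaka (2017, 2021, 2023) allowed first intersections, then Boolean operations, and then extended regular operations. The last choice gives the class **EXREG**. Their Theorem 10 shows that it still omits the context-free language

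$$L_0=\{\,a^lb^ma^nb^q \mid l,m,n,q>0 \text{ and } (l=n \text{ or } m>q)\,\}.$$

This particular obstacle is easy to remove. One can let the context of a query grow with the string being tested, or let a nonterminal derive pairs of strings (Example 1). So one might hope that a few more extensions will reach every context-free language.

Kanazawa and Yoshinaka (2023, Section 3.1) require any such extension to yield polynomial-time reductions. That requirement alone excludes nothing, since a polynomial-time reduction can ignore its oracle and run a parser. The real issue is whether the oracle can always do the work. *Does every context-free language have a grammar with an SPP that is no harder than the language itself?* To our knowledge, this question has not been considered.

In this paper, we answer it negatively. From any context-free language $K$ we build a context-free language $L_K$ that is in $\mathsf{AC}^0$ and decidable in linear time. Every grammar for $L_K$ has a nonterminal $B$ such that, for some fixed strings $u_0,\dots,u_M$ and every SPP,

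$$w\in K \iff u_0\,w\,u_1\dots w\,u_M\in X_B.$$

For a suitable $K$, the set $X_B$ is thus as hard as any context-free language (Section 3). This applies to all choices of operations at once. For example, the operations that preserve nondeterministic logarithmic space, which include the extended regular operations and growing contexts, cover all context-free languages if and only if $\mathsf{NL}=\mathsf{LOGCFL}$. Nonterminals that derive tuples do not help, even with copying (Section 4). Nor is ambiguity the cause: there is an unambiguous linear language in $\mathsf{AC}^0$ all of whose SPPs are $\mathsf{NC}^1$-hard (Section 5).

The closest earlier result is the theorem about $L_0$, from which we take the idea of hiding one condition behind another that holds in all short contexts. Our padding uses the classical observation that the *failure* of a rigid format can be context-free (Hartmanis, 1967; Goldstine, 1972). Section 5 borrows from interpolation in proof complexity (Krajíček, 1997) the idea of two easy conditions that are incompatible for a hard reason. Work on context-free languages in $\mathsf{AC}^0$, such as Göller and Grosshans (2024), studies the languages themselves rather than the nonterminals they require. A loose analogue of our results is the conditional separation of search from decision in $\mathsf{NP}$ by Bellare and Goldwasser (1994).

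## 2. Basic Definitions and Properties

We write $|x|_a$ for the number of occurrences of $a$ in $x$, and $|x|_\Delta$ for the number of occurrences of letters from $\Delta$. The set of substrings of members of $H$ is $\mathrm{Sub}(H)$.

### 2.1. Sound Pre-fixed Points

Let $G=(N,\Sigma,P,S)$ be a context-free grammar (CFG). No normal form is assumed. The set of terminal strings derived from $B$ is $L_G(B)$. An SPP of $G$ is a family $(X_B)_{B\in N}$ of subsets of $\Sigma^*$ that satisfies (1) for every production and has $X_S=L(G)$. The family $(L_G(B))_{B\in N}$ is one example. Induction on derivations gives the following (Kanazawa and Yoshinaka, 2023, Section 2.2).

**Lemma 1** *In every SPP, $L_G(B)\subseteq X_B$. If $S\Rightarrow^* uBv$ with $u,v\in\Sigma^*$, then $uX_Bv\subseteq L(G)$.*

Given a set $\Gamma$ of operations on languages, $G$ has the *$\Gamma$-closure property* if it has an SPP whose components are obtained from quotients of $L(G)$ by finitely many applications of operations in $\Gamma$. With the Boolean operations, concatenation, Kleene star and the finite sets as constants, the languages of such grammars form **EXREG**. Omitting the star gives the *star-free closure property*.

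**Example 1** The obvious CFG for $L_0$ is built from regular sets and the two sets $\{a^nb^ma^n \mid m,n>0\}$ and $\{b^ma^nb^q\mid m>q>0,\ n>0\}$. These are equal to

$$\{\,x\in a^+b^+a^+\mid x\,b^{|x|}\in L_0\,\}\quad\text{and}\quad\{\,x\in b^+a^+b^+\mid a^{|x|}x\in L_0\,\}.$$

So one query with a growing context decides each of them. Alternatively, a grammar that derives pairs can use $\{(a^n,a^n)\mid n>0\}$ and $\{(b^m,b^q)\mid m>q>0\}$. Within $a^+\times a^+$ and $b^+\times b^+$, these are decided by the fixed queries $x_1bx_2b\in L_0$ and $ax_1aax_2\in L_0$.

### 2.2. Complexity Classes

By $\mathsf{AC}^0$ we mean DLOGTIME-uniform $\mathsf{AC}^0$. Equivalently, it is the class of languages definable in first-order logic with order, addition, multiplication and access to the bits of a position (Barrington et al., 1990; Immerman, 1999). On inputs of length $n$, a constant number of variables can hold $O(\log n)$ bits. We use two further facts. First-order formulas can count the elements of a definable set up to any polylogarithmic bound (Durand et al., 2007). Parity is not in $\mathsf{AC}^0$, even nonuniformly (Furst et al., 1984).

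The class $\mathsf{LOGCFL}$ is the closure of the context-free languages under log-space many-one reductions. Running times refer to a random access machine with words of logarithmic length. A *pattern map* is a function $f\colon\Delta^+\to\Sigma^*$, where $\Delta\subseteq\Sigma$, of the form

$$f(w)=u_0\,w\,u_1\dots w\,u_M$$

for fixed strings $u_0,\dots,u_M$. It is computable in $\mathsf{AC}^0$ and in linear time.

### 2.3. Pumping Away from Marked Positions

Let $\ell\ge2$ bound the length of the right-hand sides of $G$, and put $\kappa=2|N|\ell^{|N|+1}$. A node of a derivation tree *covers* the positions of the yield that lie below it. The next lemma is a variant of those of Ogden (1968) and Bader and Moura (1982).

**Lemma 2** *Suppose that a derivation tree has a terminal yield $x$ with $k\ge1$ marked positions, and that $|x|>\kappa k$. Then some node $\nu$ has a descendant $\nu'$ with the same label such that the positions covered by $\nu$ but not by $\nu'$ form a nonempty set of unmarked positions.*

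**Proof** Suppose there is no such pair. Whenever two nodes on a path have the same label and cover the same positions, replace the upper subtree by the lower one. This creates no pair of the required kind. Afterwards, distinct nodes on a path with the same label cover different sets of marked positions. In particular, a node covering no marked position covers at most $\ell^{|N|}$ positions.

The nonempty sets of marked positions covered by nodes are pairwise nested or disjoint, so there are fewer than $2k$ of them. The nonterminal nodes covering a given one lie on a path, so there are at most $|N|$ of them. Thus fewer than $2k|N|$ nonterminal nodes cover a marked position. Every position is covered by a child of one of these nodes that either is a leaf or covers no marked position. Hence $|x|\le 2k|N|\cdot\ell\cdot\ell^{|N|}=\kappa k$, a contradiction. ■

## 3. Hardness

### 3.1. An Easy Language

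Let $K\subseteq\Delta^+$ be a nonempty context-free language. Take new letters $a,b,c,\#$, and put

$$\Omega=\Delta\cup\{a,b\},\qquad \Sigma=\Omega\cup\{c,\#\},\qquad g=2|\Delta|,$$

$$J=\{\,w_0\,a\,w_1\dots a\,w_n\,b^n \mid n\ge0,\ w_0,\dots,w_n\in K\cup\{\varepsilon\}\,\}.$$

Then $J$ is context-free and $J\cap\Delta^*=K\cup\{\varepsilon\}$.

Each $z\in\Sigma^*$ can be written uniquely as $s_0\#s_1\#\dots\#s_m$ with $m=|z|_\#$. We call the $s_i$ its *segments*. Cutting the segments at every $c$ gives the *blocks* of $z$, which are possibly empty strings over $\Omega$. We say that $z$ is *padded* if

- (P1) $|s_{i+1}|>g\,|s_i|$ for all $i<m$, and
- (P2) $|y|_\Delta\le m$ for every block $y$.

Define

$$L_K=\{\,z\in\Sigma^*\mid z\text{ is not padded, or every block of } z\text{ is in }J\,\}.$$

**Lemma 3** *The language $L_K$ is context-free, belongs to $\mathsf{AC}^0$, and is decidable in linear time.*

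**Proof** A one-counter automaton can verify a failure of (P1) by guessing $i$. It can verify a failure of (P2) by guessing $y$ and computing $|y|_\Delta-|z|_\#$. The strings all of whose blocks are in $J$ form $J(\{c,\#\}J)^*$. So $L_K$ is context-free.

Let $n=|z|\geq 1$. If (P1) holds, then $n\ge g^{m-1}$, so $m=O(\log n)$. A block $y$ is in $J$ if and only if $y\in(\Delta\cup\{a\})^*b^*$, $|y|_a=|y|_b$, and every maximal nonempty substring of $y$ over $\Delta$ is in $K$. Under (P2), these substrings have length at most $m$.

Everything except membership in $K$ can clearly be checked in linear time. When $z$ is padded, we tabulate $K$ on all strings of length at most $m$. This takes time $O(m^4|\Delta|^m)=O(g^m)=O(n)$, and the rest is table lookup.

For $\mathsf{AC}^0$, note that (P1) only compares lengths of intervals. Given (P1), checking (P2) requires counting up to $O(\log n)$. Given both, consider a block $y\in(\Delta\cup\{a\})^*b^*$. The number $|y|_b$ is the length of an interval, and $|y|_a=|y|-|y|_b-|y|_\Delta$, so the two can be compared. Finally, fix a grammar for $K$ in Chomsky normal form. A derivation tree of a string of length at most $m$, written with labeled brackets, has $O(\log n)$ bits, so it can be guessed in a constant number of variables. To check it we match its brackets and number its leaves, which again requires counting up to $O(\log n)$. ■

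### 3.2. A Hard Nonterminal

Fix any CFG $G$ for $L_K$. Let $\pi_m=c^{n_0}\#c^{n_1}\#\dots\#c^{n_m}$, where $n_i=(g+1)^i$. If $y\in\Omega^*$ and $|y|_\Delta\le m$, then $\pi_my$ is padded and its blocks other than $y$ are empty. So for such $y$,

$$\pi_m\,y\in L_K\iff y\in J. \tag{2}$$

Call a nonterminal $B$ *exposed* if $L_G(B)\cap\Omega^*\ne\varnothing$ and, for every $k$, there are $m$ and $y_1,y_2\in\Omega^*$ with

$$S\Rightarrow^*\pi_m\,y_1By_2\qquad\text{and}\qquad m\ge|y_1y_2|_\Delta+k.$$

**Lemma 4** *Let $B$ be exposed, and let $X_B$ be its component in an SPP.*

*(a) If a string in $X_B\cap\Omega^*$ has a substring $awa$ with $w\in\Delta^+$, then $w\in K$.*

*(b) The difference $|y|_a-|y|_b$ has the same value $\beta(B)$ for all $y\in L_G(B)\cap\Omega^*$.*

*(c) Every nonterminal in a derivation tree with root $B$ and yield in $\Omega^*$ is exposed.*

**Proof** Given $y,y'\in X_B\cap\Omega^*$, use the definition with $k=|yy'|_\Delta$. By Lemma 1 and (2), both $y_1yy_2$ and $y_1y'y_2$ are in $J$. This gives (a) and (b). For (c), if $B\Rightarrow^*y_3Cy_4$ with $y_3,y_4\in\Omega^*$, then a witness for $B$ and $k+|y_3y_4|_\Delta$ extends to a witness for $C$ and $k$. ■

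**Lemma 5** *Let $x=w_0aw_1\dots aw_n$ be nonempty, with all $w_i\in K\cup\{\varepsilon\}$. Then $B\Rightarrow^*a^ixb^j$ for some exposed $B$ and some $i,j\geq 0$.*

**Proof** Let $m\ge|x|_\Delta$ and $q>\kappa|\pi_mx|$. Take a derivation tree of $\pi_ma^qxb^{q+n}\in L_K$, and mark the positions of $\pi_m$ and $x$. Lemma 2 gives a subderivation $B\Rightarrow^*v_1Bv_2$ with $v_1v_2\ne\varepsilon$, in which each of $v_1,v_2$ lies inside $a^q$ or inside $b^{q+n}$. Repeating it once more produces

$$\pi_m\,a^{q+s}\,x\,b^{q+n+s'}\in L_K,\qquad s+s'=|v_1v_2|.$$

By (2), $s=s'\ge1$. So $v_1$ lies inside $a^q$ and $v_2$ inside $b^{q+n}$. Therefore $S\Rightarrow^*\pi_ma^{i'}Bb^{j'}$ and $B\Rightarrow^*a^ixb^j$ for some $i,j,i',j'$. Some $B$ arises in this way for infinitely many $m$, and this $B$ is exposed. ■

Lemma 5 may supply different nonterminals, and different $i$ and $j$, for different strings. A finite semigroup removes this dependence.

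**Theorem 6** *For every CFG $G$ for $L_K$, there are a nonterminal $B$ and a pattern map $f$ such that $K=f^{-1}(X_B)$ for every SPP of $G$.*

**Proof** Let

$$D=1+\ell\cdot\max\bigl(\{1\}\cup\{\,|\beta(B)| : B\text{ exposed}\,\}\bigr).$$

Let $Z$ be the finite set of pairs $(B,i)$ with $B$ exposed and $1\le i\le D$. For $w\in K$, define a relation $R_w$ on $Z$ by

$$(B,i)\;R_w\;(C,j)\iff B\Rightarrow^*a^i\,w\,a^{D-j}\,C\,b^k\text{ for some }k\geq 0.$$

We compose relations from left to right.

We first show that $R_{w_1}\cdots R_{w_t}\ne\varnothing$ for all $w_1,\dots,w_t\in K$. Apply Lemma 5 to

$$x=a^Dw_1a^D\dots w_ta^D,$$

and take a derivation tree of $a^ixb^j$ with an exposed root. All its nonterminals are exposed, by Lemma 4(c). Follow the path from the root to the last letter of $x$, and cut $a^ix$ just before the first position covered by each nonterminal node on this path.

Each resulting piece is the concatenation of the yields of at most $\ell$ children of one node. These yields contain no $b$, so by Lemma 4(b) the piece has fewer than $D$ occurrences of $a$. Hence each of the $t+1$ displayed copies of $a^D$ contains the first position covered by some nonterminal node on the path.

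For $s=0,\dots,t$, choose such a node for the $s$th copy. Let $B_s$ be its label, and let $i_s\in\{1,\dots,D\}$ be the number of letters of that copy that it covers. These nodes occur in order along the path, and only $b$'s lie to their right. So $(B_{s-1},i_{s-1})\,R_{w_s}\,(B_s,i_s)$ for $1\le s\le t$, and the product is nonempty.

Thus the finite semigroup $\mathcal M$ generated by the relations $R_w$ does not contain the empty relation. Let $E$ be an idempotent in its minimal ideal. Then $E\mathcal ME$ is a group with identity $E$ (see, e.g., Pin, 1986). If $M$ is the order of this group, then

$$E(R_wE)^M=(ER_wE)^M=E\qquad\text{for all }w\in K. \tag{3}$$

Write $E=R_{w_1}\cdots R_{w_t}$ and put $v=w_1a^Dw_2\dots a^Dw_t$. Choose $((B,i),(C,j))\in E$ and $y\in L_G(C)\cap\Omega^*$. By (3), for every $w\in K$ there is a $k$ such that

$$B\Rightarrow^*a^i\,v\,(a^D\,w\,a^D\,v)^M\,a^{D-j}\,y\,b^k. \tag{4}$$

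Since $w$ contains neither $a$ nor $b$, Lemma 4(b) shows that $k$ does not depend on $w$. So the right-hand side of (4) defines a pattern map $f$. If $w\in K$, then $f(w)\in L_G(B)\subseteq X_B$. If $w\in\Delta^+$ and $f(w)\in X_B$, then $w\in K$ by Lemma 4(a). ■

**Corollary 7** *There is a context-free language, in $\mathsf{AC}^0$ and decidable in linear time, such that every CFG $G$ for it has a nonterminal $B$ whose component in every SPP is $\mathsf{LOGCFL}$-hard. In particular, $L_G(B)$ is $\mathsf{LOGCFL}$-complete.*

**Proof** Greibach (1973) gave a context-free language $K$ without $\varepsilon$ of which every context-free language without $\varepsilon$ is an inverse homomorphic image. Apply Lemma 3 and Theorem 6 to this $K$. ■

No larger complexity can be forced, since the least SPP of any CFG consists of context-free languages.

### 3.3. Consequences for Learning

Call a class $\mathcal C$ of languages *robust* if it satisfies two conditions:

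- $\mathcal C$ contains every language that is both in $\mathsf{AC}^0$ and decidable in linear time.
- If $X\in\mathcal C$, then $X\cup\{\varepsilon\}\in\mathcal C$ and $f^{-1}(X)\in\mathcal C$ for every pattern map $f$.

**Theorem 8** *For a robust class $\mathcal C$, the following are equivalent.*

*(i) For each alphabet there is a set $\Gamma$ of operations preserving $\mathcal C$ such that every context-free language over that alphabet has a grammar with the $\Gamma$-closure property.*

*(ii) Every context-free language is in $\mathcal C$.*

**Proof** Assume (i), and let $K\subseteq\Delta^+$ be nonempty and context-free. The quotients of $L_K$ are in $\mathcal C$ by Lemma 3, so some grammar for $L_K$ has an SPP with all components in $\mathcal C$. Theorem 6 gives $K\in\mathcal C$. Robustness takes care of $\varnothing$ and of languages containing $\varepsilon$. Conversely, under (ii) we can take all context-free languages as nullary operations. ■

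Here are three instances.

- **Constant depth.** For $\mathcal C=\mathsf{AC}^0$, (ii) fails because parity is regular. So no set of first-order definable operations covers all context-free languages, even if it uses contexts of polynomial length computed from the string being tested.
- **Logarithmic space.** The class $\mathsf{NL}$ is preserved by concatenation, star, the Boolean operations (for complement, see Immerman, 1999), and inverse images under log-space functions. These operations, together with any others preserving $\mathsf{NL}$, miss some context-free language unless $\mathsf{NL}=\mathsf{LOGCFL}$.
- **Time.** Let $\mathcal C$ be time $O(n^\gamma)$, with $\gamma\ge1$. Abboud et al. (2015, Theorem 1) gave a context-free language whose recognition in this time would solve $k$-clique on $n$ vertices in time $O(n^{\gamma(k/3+1)})$. So (i) has the same consequence.

## 4. Multiple Context-Free Grammars

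Distributional learning also applies to the *parallel multiple context-free grammars* (PMCFGs) of Seki et al. (1991); see Clark and Yoshinaka (2014). In such a grammar each nonterminal derives tuples of strings of a fixed *dimension*, which is 1 for $S$. A production has the form

$$B_0(t_1,\dots,t_d)\leftarrow B_1(\bar x_1),\dots,B_n(\bar x_n),$$

where the variables on the right are distinct and each $t_j$ is a string of terminals and these variables. We take grammars to be nondeleting: every variable occurs at least once in $t_1\dots t_d$. Multiple context-free grammars are the case where each occurs exactly once.

An SPP is now a family of sets of tuples that is closed under the productions and has $X_S=L(G)$. Again $L_G(B)\subseteq X_B$. Suppose that a node labeled $B$ derives the tuple $\bar y$ in a derivation tree of $z\in L(G)$. Replacing $\bar y$ by variables and evaluating the rest of the tree gives a *context* $C$. This is a string of terminals and variables in which every variable occurs, and $C[\bar y]=z$. Induction along the path to the root gives

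$$C[\bar y']\in L(G)\qquad\text{for all }\bar y'\in X_B. \tag{5}$$

Fix a PMCFG $G$ for $L_K$, and let $\ell\geq 1$ bound the lengths of the strings $t_j$. For $w\in\Delta^+$, put

$$\widehat w=c(wc)^{3\ell}\,\#\,c(wc)^{3\ell}.$$

A *$w$-tuple* is a tuple of substrings of $\widehat w$, at least one of which contains $cwc$. The *type* of a tuple records, for each component, whether it is empty, whether it contains $c$, and whether it contains $\#$.

**Theorem 9** *There is a finite set $\mathcal F$ of pairs $(B,\tau)$ such that, for every SPP of $G$ and every $w\in\Delta^+$,*

$$w\in K\iff X_B\text{ contains a $w$-tuple of type $\tau$ for some }(B,\tau)\in\mathcal F.$$

**Proof** Let $\mathcal F$ consist of the pairs $(B,\tau)$, with $\tau$ a type of the dimension of $B$, such that no SPP has in $X_B$ a $w'$-tuple of type $\tau$ with $w'\in\Delta^+-K$. The implication from right to left is immediate. For the converse, fix $w\in K$ and let $n=|w|$.

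For each integer $\Lambda\ge|\widehat w|$, put $m=\Lambda(n+2)$. Choose $z=s_0\#\dots\#s_m$ with $s_i=c(wc)^{k_i}$, $k_i\ge3\ell$, and

$$|s_{i+1}|>\Lambda\bigl(g\Lambda(|s_i|+2)+2\bigr). \tag{6}$$

Every block of $z$ is $w$ or $\varepsilon$, so $z\in L_K$. In a derivation tree of $z$, take a lowest node whose tuple $\bar y$ has a component containing $cwc$. Let $B$ be its label, $C$ its context, and $\tau$ the type of $\bar y$.

The string $z$ begins and ends with $cwc$, and consecutive occurrences start at most $n+3$ positions apart. So every substring of length $2n+4$ contains $cwc$. The components at the children of our node are substrings of $z$, and therefore have length at most $2n+3$. Hence the components of $\bar y$ have length at most $\ell(2n+3)$. Every substring of $z$ that short occurs in $\widehat w$, because the segments have period $n+1$ and $\ell(2n+3)+n\le3\ell(n+1)$. Thus $\bar y$ is a $w$-tuple in $L_G(B)$.

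Some pair $(B,\tau)$ arises for infinitely many $\Lambda$. It suffices to show that this pair is in $\mathcal F$. Let $w'\in\Delta^+-K$, and let $\bar y'$ be a $w'$-tuple of type $\tau$. Choose one of these values of $\Lambda$ with $\Lambda\ge|\widehat{w'}|$, and put $z'=C[\bar y']$. Then $z'$ contains $cw'c$, so it has a block outside $J$. We show that $z'$ is padded. This gives $z'\notin L_K$, and so $\bar y'\notin X_B$ by (5).

Erase from $C$ the variables that stand for empty components. In both $z$ and $z'$, each remaining symbol of $C$ contributes a nonempty string of length at most $\Lambda$ with at most one $\#$. Whether it contributes a $c$, and whether it contributes a $\#$, is the same in both. In particular, $z'$ has $m+1$ segments $s'_0,\dots,s'_m$.

The $m$ occurrences of symbols that contribute a $\#$ divide the rest of $C$ into runs of lengths $r_0,\dots,r_m$. Both $|s_i|$ and $|s'_i|$ lie between $r_i$ and $\Lambda(r_i+2)$. By (6),

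$$|s'_{i+1}|\ge r_{i+1}\ge\frac{|s_{i+1}|}{\Lambda}-2>g\Lambda(|s_i|+2)\ge g\Lambda(r_i+2)\ge g|s'_i|,$$

which is (P1). A run of symbols contributing neither $c$ nor $\#$ lies inside one block of $z$, so it has at most $n$ symbols. Hence each block of $z'$ has length at most $\Lambda(n+2)=m$, which gives (P2). ■

If $d$ bounds the dimensions of $G$, there are $O(|w|^{2d})$ relevant $w$-tuples, each specified by the endpoints of its components. So Theorem 9 is a disjunctive $\mathsf{AC}^0$ truth-table reduction from $K$ to the components of any SPP. With Greibach's language as $K$, no PMCFG for $L_K$ has an SPP in $\mathsf{NL}$ unless $\mathsf{NL}=\mathsf{LOGCFL}$. With parity as $K$, none has an SPP in $\mathsf{AC}^0$. In particular, none then has an SPP made of Boolean combinations of sets $\{\,\bar y\mid C[\bar y]\in L_K\,\}$.

## 5. Unambiguous Languages

The language $L_K$ is a union of heavily overlapping parts, one of which hides the other. We now obtain a gap from a disjoint union.

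Let $K\subseteq\Delta^*$ be accepted by a complete deterministic finite automaton $(Q,\Delta,\delta,q_0,F)$, and put $\Theta=Q\times\Delta$. The *reversed run* $r_q(w)\in\Theta^*$ is defined by

$$r_q(\varepsilon)=\varepsilon,\qquad r_q(\sigma w)=r_{\delta(q,\sigma)}(w)\,(q,\sigma)\quad(\sigma\in\Delta).$$

We write $r$ for $r_{q_0}$. A string $s$ occurs in $y$ *at offset $n$* if $y=y_1sy_2$ with $|y_1|=n$. With $y,u\in\Theta^*$, $w\in\Delta^*$ and $n\ge0$, let $U=U_1\cup U_2$, where

$$\begin{aligned}
U_1&=\{\,y\#wc^n\#u\mid w\in K\text{ and $r(w)$ does not occur in $y$ at offset $n$}\,\},\\
U_2&=\{\,y\#wc^n\#u\mid w\notin K\text{ and }u\ne r(w)\,\}.
\end{aligned}$$

A circuit can make both comparisons with $r(w)$, and has no need to compute whether $w\in K$. A grammar cannot make both, because they cross.

**Lemma 10** *The language $U$ is in $\mathsf{AC}^0$. It has an unambiguous linear grammar, and it belongs to* **EXREG**.

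**Proof** Whether a given substring equals $r(w)$ is a first-order condition. Its second components must spell $w$ backwards, adjacent letters must agree with $\delta$, and its last letter must have state $q_0$. If it does equal $r(w)$ and $w\ne\varepsilon$, its first letter shows whether $w\in K$. A string $y\#wc^n\#u$ is outside $U$ exactly when $y$ has at offset $n$ an accepting reversed run on $w$, or $u$ is a rejecting one. So $U\in\mathsf{AC}^0$.

Put $W_q=\{w\mid\delta(q_0,w)=q\}$ and $V_q=\{w\mid\delta(q,w)\notin F\}$. In the grammar below, $\theta$ ranges over $\Theta$, $p$ over $Q$, and $\sigma$ over $\Delta$. The symbol $\langle R\rangle$ is the start symbol of an unambiguous right-linear grammar for the regular set $R$.

$$\begin{aligned}
S&\to S_1\mid S_2,\qquad S_1\to S_1\theta\mid A\#,\qquad S_2\to\theta S_2\mid\#D_{q_0},\\
A&\to\theta Ac\mid\langle\#Kc^+\rangle,\qquad A\to A_q\quad(q\in F),\\
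A_{\delta(p,\sigma)}&\to(p,\sigma)\,A_p\,\sigma\mid\langle(\Theta^*-(p,\sigma)\Theta^*)\,\#\,W_p\,\sigma\rangle,\\
D_p&\to\sigma\,D_{\delta(p,\sigma)}\,(p,\sigma)\mid\langle\sigma\,V_{\delta(p,\sigma)}\,c^*\#\,(\Theta^*-\Theta^*(p,\sigma))\rangle,\\
D_q&\to\langle c^*\#\Theta^+\rangle\quad(q\notin F).
\end{aligned}$$

Identifying nonterminals with their languages, induction on $|w|$ and $n$ gives

$$\begin{aligned}
A_q&=\{\,y\#w\mid w\in W_q,\ r(w)\text{ is not a prefix of }y\,\},\\
A&=\{\,y\#wc^n\mid w\in K,\ r(w)\text{ does not occur in $y$ at offset }n\,\},\\
D_q&=\{\,wc^n\#u\mid w\in V_q,\ u\ne r_q(w)\,\}.
\end{aligned}$$

So $S_1=U_1$ and $S_2=U_2$. The grammar is linear, and distinct productions for the same nonterminal generate disjoint sets, so it is unambiguous.

Delete the unreachable nonterminals. For each remaining $A_q$ there is a $v$ with $\delta(q,v)\in F$, and for each remaining $D_q$ there is a $v'\in W_q$. Then

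$$\begin{gathered}
S_1=U\cap\Theta^*\#Kc^*\#\Theta^*,\qquad S_2=U-S_1,\qquad A=(U/\#)\cap\Theta^*\#Kc^*,\\
A_q=(r_q(v)\backslash U/v\#)\cap\Theta^*\#W_q,\qquad D_q=(\#v'\backslash U/r(v'))\cap V_qc^*\#\Theta^*.
\end{gathered}$$

Also $S=U$, and the other nonterminals generate regular sets. So $U$ is in **EXREG**. ■

**Lemma 11** *Let $H\subseteq\Theta^*$ be context-free with $\mathrm{Sub}(H)=\Theta^*$, and let $s\in\Theta^*$. For all sufficiently large $i$, the string $s$ occurs at offset $i$ in some member of $H$.*

**Proof** The set $I$ of such offsets is the set of lengths of the context-free language $\{y\mid ys\Theta^*\cap H\ne\varnothing\}$. So it is periodic from some $i_0$ on, with some period $p$. Extend $s$ on the right to a string $s'$ with $|s'|\equiv1\pmod p$, and take any $\theta\in\Theta$. Some member of $H$ contains $\theta^{i_0}(s')^p$. So $I$ has an element at least $i_0$ in every residue class modulo $p$, and hence contains all $i\ge i_0$. ■

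Now let $G$ be an arbitrary CFG for $U$, with $\ell$ and $\kappa$ as in Section 2.3. Let $\mathcal H$ be the finite family of context-free languages

$$H_A=L_G(A)\cap\Theta^*,\qquad H_{A,A'}=\{\,v\in\Theta^*\mid A\Rightarrow^*vA'v'\text{ for some }v'\in\Theta^*\,\},$$

where $A,A'\in N$. Choose $\rho\in\Theta^*$ with $|\rho|\ge2$ that has, for each $H\in\mathcal H$ with $\mathrm{Sub}(H)\ne\Theta^*$, a substring outside $\mathrm{Sub}(H)$. Thus $\rho\in\mathrm{Sub}(H)$ implies $\mathrm{Sub}(H)=\Theta^*$. For $w\in\Delta^+$, put

$$y_w=\rho^{\ell(|w|+1)},\qquad T(w)=\{\,y\#wc^j\mid y\text{ is a suffix of }y_w,\ j\le\kappa|y\#w|\,\}.$$

The set $T(w)$ consists of $O(|w|^2)$ strings of length $O(|w|)$.

**Theorem 12** *For every SPP of $G$, the set $K\cap\Delta^+$ is a finite union of intersections of the sets*

$$K_B=\{\,w\in\Delta^+\mid T(w)\cap X_B\ne\varnothing\,\}\qquad(B\in N).$$

**Proof** Let $w\in K\cap\Delta^+$ and $w'\in\Delta^+-K$. It suffices to find $B$ with $w\in K_B$ and $w'\notin K_B$. Indeed, the intersection of all $K_B$ containing $w$ is then included in $K$, and there are finitely many such intersections.

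Choose $i_0$ so that the conclusion of Lemma 11 holds for $s=r(w)$, all $i\ge i_0$, and all $H\in\mathcal H$ with $\mathrm{Sub}(H)=\Theta^*$. Let $n=|y_w|+i_0+1$. Since $n>|y_w|$,

$$z=y_w\,\#\,w\,c^n\,\#\,r(w')\in U_1.$$

In a derivation tree of $z$, let $\nu_0,\dots,\nu_h$ be the nonterminal nodes on the path from the root to the first $\#$. Let $\nu_e$ be the lowest of them that covers the last letter of $w$. We claim that $\nu_e$ does not cover the second $\#$.

Suppose it does. Let $\lambda_i$ and $\mu_i$ be the strings derived from the children of $\nu_i$ to the left and to the right of the path, so that $y_w=\lambda_0\dots\lambda_h$. Call $i$ *free* if $i<h$ and $\mu_i\in\Theta^*$. Every $i<e$ is free. The $\mu_i$ with $i>e$ occupy disjoint parts of $w$ that exclude its last letter, so at most $|w|-1$ of them are nonempty. Counting $e$ and $h$, at most $|w|+1$ indices are not free.

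Cut $y_w$ into pieces as follows.

- A maximal run $i,\dots,i'$ of free indices gives the piece $\lambda_i\dots\lambda_{i'}$. It belongs to $H_{A,A'}$, where $A$ and $A'$ label $\nu_i$ and $\nu_{i'+1}$.
- An index $i$ that is not free gives the yields of the at most $\ell-1$ children of $\nu_i$ to the left of the path. Each is a single letter or belongs to $H_A$, where $A$ labels the child.

Each maximal run is followed by an index that is not free, so there are at most $\ell(|w|+1)$ pieces. Hence one of the $\ell(|w|+1)$ copies of $\rho$ in $y_w$ lies inside a single piece. The language $H$ associated with this piece satisfies $\mathrm{Sub}(H)=\Theta^*$.

Let the piece start at offset $o$. Then $n-o\ge i_0$, so some member of $H$ has $r(w)$ at offset $n-o$. Substitute a derivation of this member for the corresponding part of the tree. This changes only letters of $\Theta$. The new yield is in $U$, so it has no letter of $\Theta$ between the two $\#$'s, and must have the form $y'\#wc^n\#u'$. But $w\in K$ and $r(w)$ occurs in $y'$ at offset $n$, so this string is not in $U$. The claim follows.

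Let $B$ label $\nu_e$. By the claim, for some $j$ and some factorization $y_w=y_1y_2$,

$$S\Rightarrow^*y_1\,B\,c^{n-j}\#\,r(w'),\qquad B\Rightarrow^*y_2\#wc^j.$$

Mark $y_2\#w$ in the second derivation. Apply Lemma 2 repeatedly, each time replacing the subtree at $\nu$ by the subtree at $\nu'$. This deletes $c$'s until the yield lies in $T(w)$. So $w\in K_B$.

On the other hand, putting any member of $T(w')$ in place of $B$ in the first derivation gives a string $y'\#w'c^{n'}\#r(w')$. This is not in $U$, because $w'\notin K$. By Lemma 1, $w'\notin K_B$. ■

**Corollary 13** *There is an unambiguous linear language in $\mathsf{AC}^0$ such that the components of every SPP of every CFG for it are jointly $\mathsf{NC}^1$-hard under $\mathsf{AC}^0$ truth-table reductions. In particular, one of the components is outside $\mathsf{AC}^0$.*

**Proof** Take for $K$ the word problem of the symmetric group on five points. It is regular and $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions (Barrington, 1989; Barrington et al., 1990). Apply Lemma 10 and Theorem 12. The last assertion holds because parity is in $\mathsf{NC}^1$. ■

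Concatenation and the Boolean operations preserve $\mathsf{AC}^0$. So this language has no grammar with the star-free closure property, although it is in **EXREG** by Lemma 10. As a by-product, this answers the question in Section 5 of Kanazawa and Yoshinaka (2023). No other operations preserving $\mathsf{AC}^0$ can replace the star either.

## 6. Discussion

On the languages $L_K$, a membership query can be answered in about the time it takes to write it down, while some nonterminal of every grammar requires deciding $K$. A learner that covers all context-free languages by testing the inclusions (1) must therefore bring the power of general context-free recognition with it. This conclusion concerns learners whose nonterminals denote an SPP. It is not an impossibility result for identification in the limit by other means.

Two questions remain. For unambiguous languages we have obtained only a gap between $\mathsf{AC}^0$ and $\mathsf{NC}^1$, and we do not know whether every such language has a grammar with an SPP that reduces to it in nondeterministic logarithmic space. Also, our proofs rely on replacing one part of a derivation independently of the rest. This fails for conjunctive grammars, and we do not know whether an analogue of Theorem 9 holds for them.
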